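# A SHORT PROOF OF THE KERNEL DECONVOLUTION RATES IN STOCHASTIC VOLATILITY MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary, strongly mixing autoregression $X_t=m(X_{t-1})+\eta_t$ observed with an additive error of known law, as arises in stochastic volatility models. Comte (2004) gave the $\mathbb L_2$ rates of the deconvolution kernel estimator of $m$ when $m$ and the stationary density have $k$ derivatives, $m(X_0)$ has a moment of order $\nu>2$, and $\sum_j\alpha_j^{1-2/\nu}<\infty$. We obtain these rates, and their uniform versions over classes with common bounds, from one short argument for both super smooth and ordinary smooth errors. The measurement errors are removed by orthogonality, and mixing is applied only to an error-free sum whose terms stay bounded in $\mathbb L_\nu$ as the bandwidth shrinks. The integrated rates need no further assumption. The pointwise rates hold exactly when a deterministic tail term of the bias is small enough. This is so for the kernels used by Comte, but we show that it can fail for others. For Comte's kernels, the mixing coefficients need not even be summable.

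*Key Words and Phrases:* Deconvolution kernel estimator, Stochastic volatility, Errors in variables, Strong mixing.

*AMS Classifications:* Primary 62G08; Secondary 62G20, 62M05.

## 1. Introduction

Since Taylor (1986) and Hull and White (1987), the volatility of an asset has commonly been described as a random process with a noise of its own. When the log-volatility follows an autoregression with an unknown function $m$, taking logarithms of squared returns turns the estimation of $m$ into a regression problem with errors in variables.

For independent data, Fan and Truong (1993) solved this problem with the deconvolution kernel of Stefanski and Carroll (1990). Fan and Masry (1992) and Masry (1993) treated mixing data. For the volatility model, Franke, Härdle and Kreiss (2003) obtained a logarithmic rate in probability, and Comte, Lacour and Rozenholc (2010) built adaptive projection estimators. Comte (2004, Theorems 5.1–5.4) showed that the kernel estimator keeps the rates of the independent setting. That result has four proofs, according to the type of error and to whether uniformity is required. For ordinary smooth errors they rest on a pointwise envelope and a limit for the deconvolution kernel, taken from Fan and Truong (1993), and on an approximation lemma of Fan (1991).

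Here we give a single proof which needs none of these tools. It rests on two observations.

1. Each term of the estimation error is, up to a remainder orthogonal at lags two and more, the term $K_h(x-X_j)(m(X_j)-m(x))$ that one would have without noise. The remainder is handled by its second moment alone.
2. This noise-free term does not blow up as $h\to0$, since it is a difference quotient of $m$ multiplied by a value of the bounded function $yK(y)$.

The covariance inequality therefore never meets the deconvolution kernel, and the type of error matters only in the evaluation of two integrals.

Several ingredients have precedents. Comte (2004) conditions on the hidden chain in the proof of Theorem 5.4, but then bounds the conditional mean through the envelope of the deconvolution kernel. For the integrated risk in density estimation, Comte, Dedecker and Taupin (2008) split the variance into the term of the independent case and a noise-free dependence term, and allow non-summable coefficients. This is the closest idea to ours. For linear processes, Kulik (2008) uses a martingale decomposition, Honda (2009) studies regression with errors in variables, and Kulik and Lorek (2011) note that long memory of the predictors need not affect the risk of kernel regression. Bounding a deconvolution variance by Plancherel's formula is standard. Our treatment of the denominator follows the Fourier argument of Fan and Truong (1993) and Comte (2004).

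The original statements need some care. Their pointwise part is false without a tail condition, which we identify exactly. The uniform statements require common constants in the assumptions, and one mixing condition appears to be misprinted. Section 3.3 gives the details.

Section 2 describes the model and the assumptions, Section 3 states the results, and Section 4 contains the proofs.

## 2. The Framework

### 2.1. The model

We observe $Y_1,\dots,Y_{n+1}$, where
$$X_t=m(X_{t-1})+\eta_t,\qquad Y_t=X_t+\varepsilon_t .$$

**A1** The variable $X_0$ and the sequences $(\eta_t)_{t\ge1}$, $(\varepsilon_t)_{t\ge1}$ are independent. Each sequence is i.i.d. and centered, with a density and a finite variance $\sigma_\eta^2$ or $\sigma_\varepsilon^2$. The density $f_\varepsilon$ is known.

Returns $V_t=\exp(X_t/2\lambda)\xi_t$, with $\lambda>0$ and i.i.d. $\xi_t$, lead to this model through $Y_t=\lambda(\ln V_t^2-\omega)$ and $\varepsilon_t=\lambda(\ln\xi_t^2-\omega)$, where $\omega=\mathbb E\ln\xi_1^2$.

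### 2.2. The estimator

Write $g^\star(t)=\int e^{itu}g(u)du$. For a kernel $K$ and a bandwidth $h=h_n$, let
$$K_h(v)=\frac1hK\Big(\frac vh\Big),\qquad \ell(t)=\frac{K^\star(ht)}{f_\varepsilon^\star(t)},\qquad L(v)=\frac1{2\pi}\int e^{-itv}\ell(t)\,dt .$$
The function $L$ is real. The estimators are
$$\hat f_n(x)=\frac1n\sum_{j=1}^nL(x-Y_j),\qquad \hat m_n(x)=\frac1{n\hat f_n(x)}\sum_{j=1}^nL(x-Y_j)Y_{j+1}.$$
Let $f$ be the density of $X_0$. As in Fan and Truong (1993) and Comte (2004), the risk is that of $R_n=(\hat m_n-m)\hat f_n/f$, that is,
$$R_n(x)=\frac{A_n(x)}{f(x)},\qquad A_n(x)=\frac1n\sum_{j=1}^nL(x-Y_j)\big(Y_{j+1}-m(x)\big).$$

### 2.3. Stability and regularity assumptions

Fix an integer $k\ge1$, a number $\nu>2$ and an interval $[a,b]$.

**A2** The chain $(X_t)$ is stationary and strongly mixing with coefficients $\alpha_j$, and $\mathbb E|m(X_0)|^\nu<\infty$. The density $f$ has $k$ bounded derivatives (hence is bounded), and is bounded away from $0$ on $[a,b]$.

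**A3** The function $m$ is $k$ times continuously differentiable.

**A4** The kernel has order $k$: $\int(1+|y|^k)|K|<\infty$, $\int K=1$, $\int y^jK=0$ for $0<j<k$, and $\int y^kK\ne0$.

We set $\alpha_0=1$ and $\bar\alpha_n=n^{-1}\sum_{j=0}^{n-1}\alpha_j$. Comte's mixing condition is
$$\sum_{j\ge0}\alpha_j^{1-2/\nu}<\infty. \tag{M}$$

For the uniform statements, fix any $r>0$ and put $I=[a-r,b+r]$. Let $\mathcal F_B$ be the class of models satisfying A1–A3, with the given $f_\varepsilon$, for which each of
$$\max_{0\le j\le k}\sup_I|m^{(j)}|,\quad \sup_I|f^{(k)}|,\quad \sup_{\mathbb R}f,\quad \sup_{[a,b]}\frac1f,\quad \sigma_\eta,\quad \|m(X_0)\|_\nu,\quad \sum_j\alpha_j^{1-2/\nu}$$
is at most $B$. Every model satisfying A1–A3 and (M) belongs to some $\mathcal F_B$.

### 2.4. Assumptions on the measurement errors

**A5** The function $f_\varepsilon^\star$ does not vanish.

We work in either of two settings, with $\delta,\gamma,\gamma_0>0$ and $\delta_0\in\mathbb R$.

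**(S)** *Super smooth errors.* For large $|t|$, $|f_\varepsilon^\star(t)|\ge\gamma_0|t|^{\delta_0}e^{-|t|^\delta/\gamma}$. The function $K^\star$ vanishes outside $[-M_0,M_0]$. The bandwidth is $h=c(\ln n)^{-1/\delta}$ with $c>M_0(2/\gamma)^{1/\delta}$.

**(O)** *Ordinary smooth errors.* The density $f_\varepsilon$ is bounded, and $|f_\varepsilon^\star(t)|\ge\gamma_0|t|^{-\delta}$ for large $|t|$. Moreover $(1+|t|)^\delta K^\star\in L^1\cap L^2$ and $(K^\star)'\in L^1$. The bandwidth is $h=cn^{-1/(2k+2\delta+1)}$ with $c>0$.

Setting (S) is that of Comte's Theorems 5.1 and 5.2. Setting (O) asks less than Theorems 5.3 and 5.4, which also require a limit for $t^\delta f_\varepsilon^\star(t)$ and a bound on $(f_\varepsilon^\star)'$. In both settings $K^\star$ is integrable, so we take $K$ continuous.

## 3. Results in $\mathbb L_2$-norm

### 3.1. Results for two volatility models

**Proposition 3.1.** *Assume A1–A3 with $k=2$, and let $x\in[a,b]$.*

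1. *Let $\xi_1$ be $\mathcal N(0,1)$, $K^\star(t)=(1-t^2)_+^3$ and $h=c/\ln n$ with $c>\pi\lambda$. If $\alpha_j=o((\ln j)^{-4})$, then $\mathbb ER_n(x)^2$ and $\mathbb E\int_a^bR_n^2$ are $O((\ln n)^{-4})$.*
2. *Let $\xi_1$ have density $\frac14\min(1,u^{-2})$, let $K$ be the Gaussian kernel and $h=cn^{-1/9}$. If $\alpha_j=o(j^{-4/9})$, then both risks are $O(n^{-4/9})$.*

Condition (M) implies $\alpha_j=o(1/j)$, so this contains Propositions 3.1 and 3.2 of Comte (2004).

### 3.2. The general result

The leading coefficient of the bias and its tail are
$$d_k(x)=(-1)^k\,\frac{(mf)^{(k)}(x)-m(x)f^{(k)}(x)}{k!\,f(x)}\int y^kK(y)\,dy,$$
$$\tau_n(x)=\int_{|u-x|>r}K_h(x-u)\big(m(u)-m(x)\big)f(u)\,du .$$

**Theorem 3.1.** *Assume A1–A5, (M), and either (S) or (O). Thus $h^{2k}$ is a constant times $(\ln n)^{-2k/\delta}$ or $n^{-2k/(2k+2\delta+1)}$ respectively.*

**(i) Global rates.** *We have $\mathbb E\int_a^bR_n^2=O(h^{2k})$, and under (S),*
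$$\mathbb E\int_a^bR_n^2=h^{2k}\Big(\int_a^bd_k^2+o(1)\Big).$$
*For every bounded weight $w\ge0$ supported in $[a,b]$,*
$$\lim_{d\to\infty}\limsup_{n\to\infty}\sup_{\mathcal F_B}\mathbb P\Big(\int(\hat m_n-m)^2w\ge d^2h^{2k}\Big)=0 .$$

**(ii) Local rates.** *Let $x\in[a,b]$. Then $\mathbb ER_n(x)^2=O(h^{2k})$ if and only if $\tau_n(x)=O(h^k)$. Under (S), if $\tau_n(x)=o(h^k)$, then*
$$\mathbb ER_n(x)^2=h^{2k}\big(d_k(x)^2+o(1)\big).$$
*On every class $\mathcal F\subset\mathcal F_B$ where $\tau_n(x)=O(h^k)$ uniformly,*
$$\lim_{d\to\infty}\limsup_{n\to\infty}\sup_{\mathcal F}\mathbb P\big(|\hat m_n(x)-m(x)|\ge dh^k\big)=0 .$$

**(iii) The tail.** *We have $\tau_n(x)=o(h^k)$, uniformly in $x\in[a,b]$ and over the models of $\mathcal F_B$ concerned, under either of the following conditions:*

- **(T1)** *$|y|^{k+1}K(y)\to0$ as $|y|\to\infty$;*
- **(T2)** *$|m(u)|f(u)\le B'(1+|u|)^k$ on $\mathbb R$, for a fixed $B'$.*

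**(iv) Slow mixing.** *If (T1) holds, or if $|m(u)|\le B(1+|u|)$ on $\mathbb R$, then (M) may be replaced by $\bar\alpha_n=o(h^{2k})$. For the uniform statements, this condition is imposed uniformly, in place of the last bound defining $\mathcal F_B$.*

### 3.3. Comparison with the original statements

We use the numbering of the preprint version of Comte (2004).

*The tail condition.* The bias expansion (24) of that paper is equivalent to $\tau_n(x)=o(h^k)$, and is used there without a tail assumption. It is valid for both kernels of Proposition 3.1, which satisfy (T1). It is also valid for every kernel under Comte's stability condition (14), which implies (T2). But it does not follow from the listed assumptions, and the pointwise conclusions of Theorems 5.1 and 5.3 can fail with it.

**Proposition 3.2.** *Let $k=2$ and $0\in[a,b]$. Fix an error law satisfying A1 and A5, and a bandwidth, as in (S) with $M_0=1$ or as in (O). There are a geometrically mixing model and a kernel satisfying A1–A4, with $K^\star$ of class $C^2$ and supported in $[-1,1]$, such that $\limsup_nh^{-4}\,\mathbb ER_n(0)^2=\infty$.*

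*The class.* Our $\mathcal F_B$ is Comte's $\mathcal F_{k,B}$ with the constants of the standing assumptions made common to all models. We also extend the derivative bounds an arbitrarily small distance beyond $[a,b]$, since a kernel centered near an end point sees both sides of it. For the local rate at an interior point this is unnecessary: apply the theorem to a smaller interval.

*The mixing condition.* Theorem 5.3 is printed with $\sum_j(j+1)^{1-2/\nu}\alpha_j<\infty$. Its proof, its corollary and the comment following it all use (M), which we take to be the intended condition. The printed condition gives $\bar\alpha_n=O(1/n)$, so part (iv) covers it too under (T1) or when $m$ has at most linear growth. We make no claim under the printed condition alone in the remaining case.

## 4. Proofs

We write $\|\cdot\|_p$ for norms of random variables and $\|\cdot\|_{L^p}$ for norms of functions, and take $n$ large enough that $h\le1$. Constants $C$, and all $O$ and $o$ terms, are uniform in $x\in[a,b]$ and over the class unless we say otherwise.

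### 4.1. The basic inequalities

The only result on mixing that we need is the covariance inequality of Davydov (1970); see Doukhan (1994, Section 1.2.2). For real $\psi$ and $2<p\le\infty$, it states that
$$|\mathrm{Cov}(\psi(X_0),\psi(X_j))|\le8\alpha_j^{1-2/p}\|\psi(X_0)\|_p^2 .$$
Summing gives
$$\mathrm{Var}\Big(\frac1n\sum_{j=1}^n\psi(X_j)\Big)\le\frac{16}n\,\|\psi(X_0)\|_p^2\sum_{j=0}^{n-1}\alpha_j^{1-2/p}. \tag{1}$$
In both settings $nh^{2k}\to\infty$. Hence (M) implies $\bar\alpha_n=o(h^{2k})$, and this last relation is available in all parts of the theorem.

**Lemma 4.1.** *Let $\kappa=\sup_y|yK(y)|$ and $\rho^2=\sup_v\mathbb EL(v-\varepsilon_1)^2$. Then $\kappa<\infty$ and*
$$\mathbb EL(v-\varepsilon_1)=K_h(v),\qquad \|\ell\|_{L^1}=o(\sqrt n),\qquad \rho^2=O(nh^{2k}).$$
*Under (S), $\rho^2=o(nh^{2k})$.*

**Proof.** The integrable function $yK(y)$ has Fourier transform $-i(K^\star)'$, which is integrable in both settings. So $\kappa<\infty$. The identity follows from Fubini's theorem and Fourier inversion, since $\ell(t)f_\varepsilon^\star(t)=K^\star(ht)$.

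Under (S), A5 and continuity give $1/|f_\varepsilon^\star(t)|\le C(1+|t|)^{|\delta_0|}e^{|t|^\delta/\gamma}$ on $\mathbb R$. As $\ell$ vanishes for $|t|>M_0/h$,
$$\rho\le\sup|L|\le\|\ell\|_{L^1}\le Ch^{-1-|\delta_0|}n^\theta,\qquad \theta=(M_0/c)^\delta/\gamma<\tfrac12 .$$
This is $o(\sqrt n\,h^k)$, because $1/h$ is a power of $\ln n$ up to a constant.

Under (O), similarly $1/|f_\varepsilon^\star(t/h)|\le Ch^{-\delta}(1+|t|)^\delta$, so $\|\ell\|_{L^p}\le Ch^{-\delta-1/p}$ for $p=1,2$. Thus $\|\ell\|_{L^1}\le C\sqrt n\,h^{k-1/2}$. By Plancherel's formula,
$$\rho^2\le\|f_\varepsilon\|_{L^\infty}\|L\|_{L^2}^2\le Ch^{-2\delta-1}\le Cnh^{2k}. \qquad\square$$

### 4.2. Proof of Theorem 3.1

Fix $x\in[a,b]$ and put
$$Z_j=L(x-Y_j)\big(Y_{j+1}-m(x)\big),\qquad g(u)=K_h(x-u)\big(m(u)-m(x)\big).$$
Since $|K_h(v)|\le\kappa/|v|$, we have a bound free of $h$:
$$|g(u)|\le\kappa\,\frac{|m(u)-m(x)|}{|u-x|}. \tag{2}$$
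Write $g=g_0+g_1$, where $g_0(u)=g(u)\mathbb 1_{\{|u-x|\le r\}}$. Then
$$A_n(x)=\underbrace{\frac1n\sum_{j=1}^n\big(Z_j-g(X_j)\big)}_{M_n}+\underbrace{\frac1n\sum_{j=1}^ng_0(X_j)}_{N_n}+\underbrace{\frac1n\sum_{j=1}^ng_1(X_j)}_{T_n}.$$

**Step 1. The noise.** Let $\mathcal G_j=\sigma(X_i,\ i\le j;\ \varepsilon_i,\ i<j)$. We have
$$Z_j=L(x-X_j-\varepsilon_j)\big(m(X_j)-m(x)+\eta_{j+1}+\varepsilon_{j+1}\big),$$
and $\mathcal G_j$, $\varepsilon_j$ and $\eta_{j+1}+\varepsilon_{j+1}$ are independent. By Lemma 4.1,
$$\mathbb E(Z_j\mid\mathcal G_j)=g(X_j),\qquad \mathbb EZ_j^2\le\rho^2\big(\|m(X_0)-m(x)\|_2^2+\sigma_\eta^2+\sigma_\varepsilon^2\big)\le C\rho^2 .$$
So $Z_j-g(X_j)$ is centered given $\mathcal G_j$, and it is $\mathcal G_{j+2}$-measurable. These variables are therefore orthogonal at lags two and more, which gives
$$\mathbb EM_n^2\le3\,\mathbb EZ_1^2/n\le C\rho^2/n .$$

**Step 2. The near part.** By (2), $|g_0|\le\kappa B$. Hence (1) with $p=\infty$ gives $\mathrm{Var}\,N_n\le C\bar\alpha_n=o(h^{2k})$.

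For the mean, let $\varphi(v)=(m(x+v)-m(x))f(x+v)$. The bounds on $f$ and $f^{(k)}$ control the intermediate derivatives of $f$ on $I$, so $\varphi,\dots,\varphi^{(k)}$ are bounded by $C$ on $[-r,r]$. Let $P$ be the Taylor polynomial of $\varphi$ of degree $k$ at $0$, and let $Q(v)=\varphi(v)\mathbb 1_{\{|v|\le r\}}-P(v)$. Since $P(0)=0$, A4 yields
$$\mathbb EN_n=\int K(y)(P+Q)(-hy)\,dy=h^kf(x)d_k(x)+\int K(y)Q(-hy)\,dy .$$
Now $|Q(v)|\le C|v|^k$ on $\mathbb R$, and $Q(v)=o(|v|^k)$ at $0$ for each fixed model and $x$. The last integral is thus $O(h^k)$. By dominated convergence, it is $o(h^k)$ for each fixed model and $x$.

**Step 3. The far part.** We have $\mathbb ET_n=\tau_n(x)$. By (2), $\|g_1(X_0)\|_\nu\le C$, so (1) and (M) give $\mathrm{Var}\,T_n\le C/n=o(h^{2k})$.

The same order holds without (M) in the two cases of (iv). If $m$ has linear growth, (2) gives $|g_1|\le C$, whence $\mathrm{Var}\,T_n\le C\bar\alpha_n$. Under (T1), $\sup_{|v|>r}|K_h(v)|=o(h^k)$, whence $\|T_n\|_2\le\|g_1(X_0)\|_2=o(h^k)$. This also proves (iii) under (T1).

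Next, with $q=(|m|+B)f$,
$$|\tau_n(x)|\le\int_{|y|>r/h}|K(y)|\,q(x-hy)\,dy .$$
Under (T2), $q(x-hy)\le C|hy|^k$ on this domain, so $\tau_n(x)=o(h^k)$ by A4. This completes (iii). In all cases $\|q\|_{L^2}^2\le B\,\mathbb E(|m(X_0)|+B)^2\le C$, and Minkowski's inequality gives
$$\|\tau_n\|_{L^2[a,b]}\le C\int_{|y|>r/h}|K(y)|\,dy=o(h^k). \tag{3}$$

**Step 4. The risks.** Adding Steps 1–3, using Lemma 4.1 and dividing by $f(x)\ge1/B$, we obtain
$$\Big\|R_n(x)-h^kd_k(x)-\frac{\tau_n(x)}{f(x)}\Big\|_2\le h^ke_n(x),\qquad e_n(x)\le C. \tag{4}$$
Under (S), $e_n(x)\to0$ for each fixed model and $x$. Since $|d_k|\le C$, (4) gives the risk statements of (ii). Integrating its square over $[a,b]$, and using (3) and dominated convergence, gives those of (i).

**Step 5. The denominator.** Let $\hat\Phi(t)=n^{-1}\sum_{j=1}^ne^{itY_j}$. Given the chain, its terms are independent, with means $f_\varepsilon^\star(t)e^{itX_j}$. Applying (1) with $p=\infty$ to the sine and the cosine, we get
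$$\mathbb E|\hat\Phi(t)-\mathbb E\hat\Phi(t)|^2\le n^{-1}+32\,|f_\varepsilon^\star(t)|^2\,\bar\alpha_n .$$
As $2\pi\hat f_n(x)=\int e^{-itx}\ell(t)\hat\Phi(t)\,dt$, it follows that
$$\mathbb E\sup_x|\hat f_n(x)-\mathbb E\hat f_n(x)|\le n^{-1/2}\|\ell\|_{L^1}+Ch^{-1}\bar\alpha_n^{1/2}=o(1).$$
Also $\mathbb E\hat f_n=K_h*f$. For $x\in[a,b]$ and all real $v$ we have $|f(x+v)-f(x)|\le C|v|$, so $|\mathbb E\hat f_n-f|\le Ch$ on $[a,b]$.

Hence $\hat f_n\ge f/2$ on $[a,b]$ with probability tending to $1$, uniformly over the class. On this event $|\hat m_n-m|\le2|R_n|$. Markov's inequality, with (3) and (4), now gives the statements in probability in (i) and (ii).

Beyond $\bar\alpha_n=o(h^{2k})$, condition (M) was used only for $\mathrm{Var}\,T_n$, where Step 3 supplied the alternatives. So (iv) is proved as well. $\square$

### 4.3. Proofs of the propositions

**Proof of Proposition 3.1.** For Gaussian $\xi_1$, we have $\mathbb E|\xi_1|^{2is}=2^{is}\Gamma(\frac12+is)/\sqrt\pi$ and $|\Gamma(\frac12+is)|^2=\pi/\cosh(\pi s)$. Therefore
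$$|f_\varepsilon^\star(t)|=(\cosh\pi\lambda t)^{-1/2}\ge e^{-\pi\lambda|t|/2},$$
and (S) holds with $\delta=M_0=1$, $\delta_0=0$ and $\gamma=2/(\pi\lambda)$. Four integrations by parts give $K(y)=O(y^{-4})$. The kernel is even, with $\int K=1$ and $\int y^2K=6$, so A4 and (T1) hold.

In the second case $\ln|\xi_1|$ has density $\frac12e^{-|s|}$. Thus $f_\varepsilon$ is bounded and $f_\varepsilon^\star(t)=(1+4\lambda^2t^2)^{-1}$. With the Gaussian kernel, A4, (T1) and (O) hold, with $\delta=2$.

In both cases the assumption on $\alpha_j$ gives $\bar\alpha_n=o(h^4)$, and Theorem 3.1 applies. $\square$

**Proof of Proposition 3.2.** Let $\eta_1$ have the standard normal density $\phi$. For $i\ge2$, let $S_i$ be the interval with center $i$ and length $2^{1-i}e^{-\nu i^2}$. Choose a smooth $m\ge0$ vanishing outside $S=\bigcup_iS_i$, with $\max_{S_i}m=m(i)=e^{i^2}$. Then $S$ has measure at most $1$, and $\int m^\nu\le1$.

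From any state, the next state lies outside $S$ with probability at least $1/2$, and the one after it is then standard normal. So the two-step transition kernel dominates $\frac12\mathcal N(0,1)$. By Doeblin's theorem (Meyn and Tweedie, 1993, Chapter 16), the chain has a stationary version, which is geometrically mixing. Its density $f(u)=\mathbb E\phi(u-m(X_0))$ has bounded derivatives and satisfies $\phi/2\le f\le1$. Thus A2 and A3 hold, and $(mf)(i)\ge e^{i^2/2}/6$.

Let $K_0$ be the probability density proportional to $(\sin(y/4)/y)^4$. It is even, has finite variance, and $K_0^\star$ is supported in $[-1,1]$. By Fatou's lemma, we can choose increasing $n_i$ with $h_{n_i}\le1$ and
$$\int K_0(z)\,(mf)(i-h_{n_i}z)\,dz\ge\tfrac12(mf)(i).$$
Put $y_i=i/h_{n_i}$ and
$$K(y)=c_0\sum_{i\ge2}(iy_i)^{-2}\big(K_0(y-y_i)+K_0(y+y_i)\big),$$
with $c_0$ such that $\int K=1$. This is an even density with finite variance, and $K^\star$ is supported in $[-1,1]$. So A4 holds and $K^\star$ is $C^2$.

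Since $m(0)=0$, Step 1 above gives $\mathbb EA_n(0)=\int K(y)(mf)(-hy)\,dy$. Everything in this integral is nonnegative. For $n=n_i$, keeping only the term $K_0(y+y_i)$ yields
$$h_{n_i}^{-2}\,\mathbb EA_{n_i}(0)\ge\frac{c_0}{12}\,i^{-4}e^{i^2/2}\longrightarrow\infty .$$
The claim follows from $\mathbb ER_n(0)^2\ge(\mathbb EA_n(0)/f(0))^2$. $\square$
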